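\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage{xspace}

\newcommand{\CS}{\textsc{Clever Shopper}\xspace}
\newcommand{\MD}{\textsc{Max-Discount Clever Shopper}\xspace}
\newcommand{\cc}[1]{\ensuremath{\mathsf{#1}}}
\DeclareMathOperator{\OPT}{opt}

\begin{document}

\title{Short Proofs for the Clever Shopper Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the \CS problem, a list of books must be bought as cheaply as possible from shops that grant a discount once a spending threshold is reached. Bulteau et al.\ (2018) drew a boundary between its tractable and intractable cases. We reprove their results in full, with simpler arguments in place of the long ones. When every shop sells at most two books, we identify purchases with matchings of the same cost. We exclude polynomial kernels for the number of books, unless $\cc{NP}\subseteq\cc{coNP/poly}$, by a composition that represents each input instance by a single shop. It uses binary prices, and a second short composition handles unit prices. Finally, we shorten the proofs on maximising the total discount.
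\end{abstract}

\section{Introduction}

Blazewicz et al.~\cite{BKMUW} posed the task of spreading an order over several online shops with delivery fees as the \textsc{Internet Shopping} problem. Bulteau, Hermelin, Labarre and Vialette~\cite{BHLV} replaced the fees with threshold discounts, and named the resulting problem \CS. Their main result is a classification that pairs an algorithm with a lower bound for each of three measures: the number of books per shop, the number of books, and the number of shops. A journal version with Knop~\cite{BHKLV} announces the same classification. We have seen only its abstract, so our comparisons and proposition numbers refer to the arXiv version of~\cite{BHLV}.

Earlier, Arulselvan et al.~\cite{ACGMM} studied the related problem of matchings with lower quotas. They solved it by matching for posts of degree two, proved it \cc{APX}-hard for posts of degree three, and analysed a greedy approximation.

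In this note we prove all the results of~\cite{BHLV}. The outside tools are of the same kind as there: matching algorithms, the composition theorem for kernels, and the hardness of classical problems. The main simplifications are the following.
\begin{itemize}
\item \emph{Two books per shop.} The proof of \cite[Prop.~5]{BHLV} measures savings against the cheapest prices, adds dummy edges, and proves two inequalities, one of them by a case analysis. We keep its triangle on a shop and two books, but include every basket, at the amount actually charged. Purchases are then exactly the matchings that cover the books, and thresholds play no part in the argument.
\item \emph{Kernels.} The proof of \cite[Prop.~4]{BHLV} uses identifiers and selector shops to keep the shopper within one of many composed instances. We fit a whole instance into one shop, so there is nothing to keep consistent. This needs binary prices, which the statement allows. As the original construction has equal prices, we also give a proof for unit prices, without selector shops.
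\item \emph{Three books per shop.} The proof of \cite[Prop.~9]{BHLV} has variable and clause gadgets and an exchange argument. We use a reduction that preserves the objective exactly. Its construction is due to Arulselvan et al.~\cite[Thm.~2]{ACGMM}; we only observe that it applies here.
\item \emph{Approximation.} We keep the greedy algorithm of \cite[Prop.~10]{BHLV}, and replace its charging scheme with one inequality per step.
\end{itemize}
Propositions~\ref{prop:split} and~\ref{prop:param} below already had short proofs in~\cite{BHLV}. We include them for completeness, with essentially the same arguments.

We now fix the notation. Write $[r]=\{1,\ldots,r\}$. There is a set $B$ of $n$ books and a set $S$ of $m$ shops. Shop $s$ has a \emph{stock} $B_s\subseteq B$, a price $w_s(b)\in\mathbb N$ for each $b\in B_s$, a \emph{discount} $d_s\geq 0$ and a \emph{threshold} $t_s>0$.\footnote{A shop with threshold $0$ would always grant its discount, and this constant can be removed beforehand. Discounts and thresholds are rational, and explicit running times count arithmetic operations.} We assume that every book is in some stock. A \emph{basket} at $s$ is a set $X\subseteq B_s$. Its price is $w_s(X)=\sum_{b\in X}w_s(b)$, and its \emph{bill} is
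\[
c_s(X)=\begin{cases} w_s(X)-d_s&\text{if } w_s(X)\geq t_s,\\ w_s(X)&\text{otherwise.}\end{cases}
\]
A \emph{purchase} consists of one possibly empty basket $X_s$ per shop, such that each book lies in exactly one basket. Its \emph{cost} is $\sum_s c_s(X_s)$.

\medskip
\noindent\CS\\
\textbf{Input:} books and shops as above, and a budget $K\in\mathbb N$.\\
\textbf{Question:} does some purchase cost at most $K$?
\medskip

In \MD, the price of a book does not depend on the shop, and the goal is to maximise the sum of the discounts granted. The classification is spread over several propositions in~\cite{BHLV}, which we gather into one statement.

\begin{theorem}[Bulteau et al.~\cite{BHLV}]\label{thm:main}
\begin{enumerate}
\item[(a)] \CS is in \cc{P} when every shop sells at most two books. With three books per shop, two shops per book and unit prices, it is \cc{NP}-complete and \MD is \cc{APX}-hard.
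\item[(b)] \CS can be solved in time $O(m3^n)$. Unless $\cc{NP}\subseteq\cc{coNP/poly}$, it has no polynomial kernel for parameter $n$, even with unit prices.
\item[(c)] For parameter $m$, \CS is in \cc{FPT} when all prices are equal, and is in \cc{XP} and \cc{W[1]}-hard when prices are in unary. With binary prices it is \cc{NP}-complete for $m=2$.
\item[(d)] \MD has a polynomial-time $k$-approximation when every shop sells at most $k$ books.
\end{enumerate}
\end{theorem}

Part (a) follows from Propositions~\ref{prop:two} and~\ref{prop:three}, parts (b) and (c) from Propositions~\ref{prop:split}--\ref{prop:unit} and~\ref{prop:param}, and part (d) is Proposition~\ref{prop:greedy}.

\section{Hardness Results}

Our reductions rely on two pricing policies. In a \emph{refund} instance, prices are positive and $d_s=t_s$ for every shop. In an \emph{all-or-nothing} instance, stocks are non-empty, prices and discounts equal $1$, and $t_s=|B_s|$ for every shop. An instance of the second kind is determined by its stocks.

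\begin{lemma}\label{lem:policies}
\begin{enumerate}
\item[(i)] In a refund instance, no cost is negative, and a purchase costs $0$ if and only if $w_s(X_s)=t_s$ for each of its non-empty baskets.
\item[(ii)] In an all-or-nothing instance, the shops of a set $S'$ can all grant their discounts in one purchase if and only if their stocks are pairwise disjoint. Hence the budget $n-k$ can be met if and only if some $k$ shops have pairwise disjoint stocks.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The bill of a non-empty basket is positive below the threshold, and equals $w_s(X_s)-t_s\geq0$ otherwise.
(ii) A shop grants its discount exactly when its basket is its whole stock. Baskets are disjoint; conversely, disjoint stocks can be bought whole, and the other books anywhere. The cost is $n$ minus the number of discounts.
\qed
\end{proof}

We begin with the two reductions of \cite[Props.~1 and~2]{BHLV}, merged into one. Membership in \cc{NP} is clear, since a purchase is a certificate.

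\begin{proposition}\label{prop:split}
Even for $K=0$, \CS is \cc{NP}-complete with two shops and binary prices, and \cc{W[1]}-hard for parameter $m$ with unary prices.
\end{proposition}
\begin{proof}[reduction from \textsc{Partition} and \textsc{Bin Packing}]
Consider the problem of splitting positive integers $a_1,\ldots,a_n$ of sum $mT$ into $m$ groups of sum $T$. It is \cc{NP}-hard for $m=2$~\cite{Karp}. It is also \cc{W[1]}-hard for parameter $m$ with unary numbers, since \textsc{Unary Bin Packing} with $m$ bins is~\cite{JKMS}, and spare capacity can be filled with items of size~$1$. Let $m$ shops each sell every book $i\in[n]$ at price $a_i$, with $d_s=t_s=T$. By Lemma~\ref{lem:policies}(i), the purchases of cost $0$ are exactly the required splittings.
\qed
\end{proof}

For kernels we use the theorem of Bodlaender, Jansen and Kratsch~\cite{BJK}. An \textsc{or}-\emph{composition} is a polynomial-time algorithm that maps instances $I_1,\ldots,I_q$ of one problem to an instance of a parameterised problem. The output must be a yes-instance if and only if some $I_h$ is, and its parameter must be polynomial in $\max_h|I_h|+\log q$. The inputs may be assumed to agree on a fixed number of polynomial-time computable integers bounded by their length, such as the number of vertices. The theorem says that if an \cc{NP}-hard problem has such a composition, then the target problem has no polynomial kernel unless $\cc{NP}\subseteq\cc{coNP/poly}$.

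\begin{proposition}\label{prop:kernel}
\CS with binary prices has no polynomial kernel for parameter $n$ unless $\cc{NP}\subseteq\cc{coNP/poly}$.
\end{proposition}
\begin{proof}[composition from \textsc{Subset Sum}]
Take $q$ instances of the \cc{NP}-hard \textsc{Subset Sum} problem~\cite{Karp}, each with $r$ numbers. Instance $h$ asks whether some of the positive integers $a_{h,1},\ldots,a_{h,r}$ add up to $T_h$. We build a refund instance with books $0,1,\ldots,r$ and budget $0$. Shop $h\in[q]$ sells book $0$ at price $1$ and each book $i\in[r]$ at price $a_{h,i}$, and has threshold $T_h+1$. Each book $i\in[r]$ can also be had for free from a shop that sells nothing else, with price and threshold~$1$.

Book $0$ must be bought at some shop $h\in[q]$. If the purchase costs $0$, then by Lemma~\ref{lem:policies}(i) the other books in that basket have total price $T_h$, so they solve instance $h$. Conversely, given a solution to instance $h$, buy its books and book $0$ at shop $h$, and take the others for free. This costs $0$. The parameter is $n=r+1$.
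\qed
\end{proof}

For unit prices we need identifiers, a device of Dom, Lokshtanov and Saurabh~\cite{DLS} that also appears in~\cite{BHLV}. We use them only to make any two shops from different instances share a book. Cygan et al.~\cite{CKPPW} similarly cover all edges between many graphs with few cliques.

\begin{proposition}\label{prop:unit}
\CS with unit prices has no polynomial kernel for parameter $n$ unless $\cc{NP}\subseteq\cc{coNP/poly}$.
\end{proposition}
\begin{proof}[composition from \textsc{Independent Set}]
Take instances $(H_1,k),\ldots,(H_q,k)$ of this \cc{NP}-hard problem~\cite{Karp} on a common vertex set $V$, with $k\leq|V|$. Let $\ell=\lceil\log_2(q+1)\rceil$, and choose distinct $\ell$-subsets $J_1,\ldots,J_q$ of $[2\ell]$. We build an all-or-nothing instance with shops $(h,v)\in[q]\times V$ and budget $n-k$. The books are the pairs $\{u,v\}$ that form an edge in at least one graph, and all triples $(u,v,j)\in V\times V\times[2\ell]$. Thus $n\leq(2\ell+1)|V|^2$. For each $h$:
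\begin{itemize}
\item each edge $\{u,v\}$ of $H_h$ is sold by both $(h,u)$ and $(h,v)$;
\item each triple $(u,v,j)$ is sold by $(h,u)$ if $j\in J_h$, and by $(h,v)$ otherwise.
\end{itemize}
No stock is empty, as $(h,v)$ sells $(v,v,1)$.

If $h\neq h'$, then $(h,u)$ and $(h',v)$ share the book $(u,v,j)$ for any $j\in J_h\setminus J_{h'}$. Distinct shops $(h,u)$ and $(h,v)$ share no triple, so they share a book exactly when $\{u,v\}$ is an edge of $H_h$. Hence $k$ shops have pairwise disjoint stocks if and only if they form an independent set of a single $H_h$. Lemma~\ref{lem:policies}(ii) completes the proof.
\qed
\end{proof}

\section{Positive Results}

We turn to exact algorithms, starting with the polynomial case. Recall that a maximum weight matching of a graph can be found in polynomial time~\cite{Edmonds}. The same holds for multigraphs, since only the heaviest of a set of parallel edges matters.

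\begin{proposition}\label{prop:two}
If every shop sells at most two books, then a cheapest purchase can be found in polynomial time, by one maximum weight matching computation on $n+m$ vertices.
\end{proposition}
\begin{proof}
Form a multigraph on $B\cup S$ with one edge, of cost $c_s(X)$, for each shop $s$ and each non-empty basket $X\subseteq B_s$. This edge joins $b$ to $s$ if $X=\{b\}$, and joins $b$ to $b'$ if $X=\{b,b'\}$.

Two edges from the same shop $s$ always meet, because $B_s\cup\{s\}$ has at most three vertices. Two edges from different shops meet exactly when their baskets do. A matching is therefore the same thing as a choice of disjoint non-empty baskets, at most one per shop. So \emph{the purchases are exactly the matchings that cover $B$}, and the costs agree.

To find a cheapest such matching, let $L$ exceed the sum of the absolute values of all edge costs, and give the edge of basket $X$ at $s$ the weight $L|X|-c_s(X)$. The weight of a matching is $L$ times the number of books covered, minus its cost. Some matching covers $B$, and any two costs differ by less than $L$. Hence a maximum weight matching covers $B$, and does so at minimum cost.
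\qed
\end{proof}

The three parameterised algorithms are those of \cite[Props.~6--8]{BHLV}, except that the last one uses ordinary matchings in place of star subgraphs.

\begin{proposition}\label{prop:param}
\CS can be solved
\begin{enumerate}
\item[(i)] in time $O(m3^n)$;
\item[(ii)] in time $O(nmW^m)$, where $W\geq1$ is the sum of all prices;
\item[(iii)] in time $2^m$ times a polynomial, if all prices are equal.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $S=[m]$, and let $F_s(Y)$ be the least cost of buying exactly the set $Y\subseteq B$ from shops $1,\ldots,s$. Then $F_0(\emptyset)=0$, $F_0(Y)=\infty$ for $Y\neq\emptyset$, and
\[
F_s(Y)=\min_{X\subseteq Y\cap B_s}\bigl(c_s(X)+F_{s-1}(Y\setminus X)\bigr).
\]
The optimum is $F_m(B)$. The bills of a shop are tabulated in time $O(2^n)$ by adding one book at a time, and there are $3^n$ pairs $X\subseteq Y\subseteq B$.

(ii) Buy the books one by one, keeping a table of the spending vectors $(w_s(X_s))_{s\in S}$ that can be reached. For each book, an entry has at most $m$ successors, and the final vector determines the cost. The table has $\prod_s(w_s(B_s)+1)\leq 2W^m$ entries, because either every factor is at most $W$ or the product is $W+1$.

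(iii) Let $p$ be the common price. The case $p=0$ is trivial. Otherwise, shop $s$ grants its discount once it supplies $n_s=\lceil t_s/p\rceil$ books. So the discounts of a set $S'\subseteq S$ can be obtained together if and only if $n_s$ copies of each $s\in S'$ can be matched to distinct books, each copy to a book of its stock. This fails if some $s\in S'$ has $n_s>n$, and is otherwise a bipartite matching problem of polynomial size. The optimum is the least value of $np-\sum_{s\in S'}d_s$ over the sets $S'$ that pass the test.
\qed
\end{proof}

\section{Approximations}

By Proposition~\ref{prop:split}, it is \cc{NP}-hard to decide whether the minimum cost is $0$, so this cost cannot be approximated within any factor unless $\cc{P}=\cc{NP}$. As in~\cite{BHLV}, we therefore consider the total discount.

\begin{proposition}\label{prop:three}
With three books per shop, two shops per book and unit prices, \CS is \cc{NP}-complete and \MD is \cc{APX}-hard.
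\end{proposition}
\begin{proof}[reduction from \textsc{Independent Set}, after~\cite{ACGMM}]
Finding a maximum independent set in a cubic graph is \cc{NP}-hard~\cite{GJ} and \cc{APX}-hard~\cite{AK}. Given such a graph, form the all-or-nothing instance whose books are the edges and whose shops are the vertices, each selling its incident edges. Two stocks are disjoint exactly when the vertices are non-adjacent. By Lemma~\ref{lem:policies}(ii), the sets of shops whose discounts can be obtained together are precisely the independent sets. Thus the two optima are equal, and a purchase with total discount $k$, that is, with cost $n-k$, exhibits an independent set of size~$k$.
\qed
\end{proof}

\begin{remark}
Little is concealed by starting from independent sets. The proof in~\cite{BHLV} starts from \textsc{Max 3-Sat} with every literal occurring twice, and a standard construction leads from there to graphs of maximum degree three. Given such a formula $\varphi$ with $r$ clauses, take a three-vertex path for each occurrence of a literal. Join the left ends of occurrences in the same clause, and the right ends of complementary occurrences. An independent set of size $3r+k$ contains both ends of at least $k$ paths, which gives consistent literals in $k$ distinct clauses. Conversely, given such literals, take both ends of their paths and the middle of every other path. The optimum is thus $3r+\OPT(\varphi)\leq7\OPT(\varphi)$, so this is an L-reduction.
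\end{remark}

Applied to arbitrary graphs, the reduction of Proposition~\ref{prop:three} gives the two remaining hardness results of~\cite{BHLV}, namely Corollary~2 and Proposition~3 there. It also rules out a fixed approximation ratio unless $\cc{P}=\cc{NP}$, which answers a question asked there. Arulselvan et al.~\cite{ACGMM} prove similar inapproximability bounds for lower quotas.

\begin{corollary}
With unit prices:
\begin{enumerate}
\item[(i)] for every $\varepsilon>0$, \MD has no polynomial-time $m^{1-\varepsilon}$-approximation unless $\cc{P}=\cc{NP}$;
\item[(ii)] \CS is \cc{W[1]}-hard when parameterised by the number of shops with a non-empty basket.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply the reduction to any graph, giving each isolated vertex a book of its own. Item (i) follows because maximum independent sets of $m$-vertex graphs are \cc{NP}-hard to approximate within $m^{1-\varepsilon}$~\cite{Zuckerman}. For (ii), add a shop that sells every book at price $1$ and has the unreachable threshold $n+1$. If the budget $n-k$ can be met, there is still an independent set of size $k$. Conversely, such a set gives a purchase of cost $n-k$ from at most $k+1$ shops. Finally, \textsc{Independent Set} is \cc{W[1]}-hard for parameter~$k$~\cite{DF}.
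\qed
\end{proof}

\begin{proposition}\label{prop:greedy}
If every shop sells at most $k$ books, then \MD has a polynomial-time $k$-approximation.
\end{proposition}
\begin{proof}
Among the shops whose remaining stock reaches their threshold, pick a shop $s$ with the largest discount. Buy its remaining stock, delete those books from the instance, and repeat. When no shop qualifies, buy the other books anywhere. No shop is picked twice, and each picked shop grants its discount.

Let $\OPT$ and $\OPT'$ be the optimal total discounts of the remaining instance before and after the step that picks $s$. Deleting at most $k$ books from an optimal purchase changes at most $k$ baskets. By the choice of $s$, each of them loses a discount of at most $d_s$. Hence
\[
\OPT-\OPT'\leq k\,d_s .
\]
The optimum is $0$ when no shop qualifies, so summing over all steps proves the claim.
\qed
\end{proof}

\section{Conclusion}

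We derived the lower bounds of Theorem~\ref{thm:main} from two pricing policies. Refunding the threshold lets a shop test a sum exactly, and rewarding only the whole stock lets shops test disjointness. The polynomial case, in contrast, does not depend on pricing at all. The proof of Proposition~\ref{prop:two} uses only that an empty basket costs nothing. It therefore also covers delivery fees and several discount levels, provided that every shop sells at most two books.

\end{document}
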